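# Which inner prederivatives force openness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geoffroy and Marcelin proved that a mapping with closed convex values is open at any point where it admits $x\mapsto\kappa\|x\|\mathbb B$, $\kappa>0$, as an inner prederivative. We ask which other prederivatives $H$ have this effect on continuous or Lipschitz mappings with closed convex values. For every convex process $H$ between Hilbert spaces and every $L>0$, we show that $H$ forces the openness of all such $L$-Lipschitz mappings if and only if $L<\Lambda(H)$, where $\Lambda(H)$ is the covering rate of $H$ modulo compact sets. Sufficiency holds in all Banach spaces, whereas necessity fails from $\ell_q$ to $\ell_p$ for $1<p<q<\infty$. In arbitrary Banach spaces, let $H$ have closed convex values and be Hausdorff continuous on a closed convex domain. We prove that $H$ can force the openness of continuous mappings only if one of its values has finite codimension. If $H$ is moreover a convex process, this condition and the density of its range are together necessary and sufficient.

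**Mathematics Subject Classification.** 49J52, 49J53, 47H04, 47H09.

**Keywords and phrases.** Inner prederivative, convex process, open mapping theorem, finite codimension, nonexpansive mapping.

## 1. Introduction

In [9], Geoffroy and Marcelin carried Ioffe's inner prederivatives [11] over to set-valued mappings. One of their first results ([9], Thm. 1.5) states that a mapping with closed convex values is open at any point where it admits $x\mapsto\kappa\|x\|\mathbb B_Y$, $\kappa>0$, as an inner prederivative. This theorem is unusual, since it holds in all Banach spaces while using first order information at a single point. Its authors observe that their prederivative is surjective, like the Jacobian in the classical theorem. It is therefore natural to ask which other prederivatives can take its place.

Our main result settles this question for convex processes between Hilbert spaces and Lipschitz mappings with closed convex values. The answer depends on the Lipschitz constant, and we compute the exact threshold (see Thm. 4.2). The counterexamples come from a nonexpansive self-map of $\ell_2$ which is tangent to the identity at the origin and takes only finitely supported values (see Lem. 4.1). For continuous mappings we work in arbitrary Banach spaces, with prederivatives that have closed convex values and are Hausdorff continuous on a closed convex domain. Such a prederivative can force openness only if, up to finitely many dimensions, one of its values contains a ball (see Thm. 3.3).

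Throughout, $X$ and $Y\ne\{0\}$ are real Banach spaces with closed unit balls $\mathbb B_X$ and $\mathbb B_Y$, and $\mathbb B_r(a)$ is the closed ball of center $a$ and radius $r$. We write $h$ for the Hausdorff distance and $\sigma_A(\phi)=\sup_{y\in A}\langle\phi,y\rangle$ for the support function of $A\subset Y$. A mapping $H:X\rightrightarrows Y$ is *positively homogeneous* if its graph is a cone containing the origin. It is a *convex process* if this cone is convex; we do not require the cone to be closed.

**Definition 1.1** (Inner prederivatives [9])**.** Let $F:X\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{gph}F$. A positively homogeneous mapping $H$ is an inner prederivative of $F$ at $\bar x$ for $\bar y$, written $H\in\mathcal H_{(F|(\bar x,\bar y))}$, if for every $\delta>0$
$$H(x-\bar x)\subset F(x)-\bar y+\delta\|x-\bar x\|\mathbb B_Y\quad\text{for all }x\text{ near }\bar x.\tag{1.1}$$

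We call $F$ *continuous near* $(\bar x,\bar y)$ if there are $\rho>0$ and an open neighborhood $U$ of $\bar x$ such that, for every $x_0\in U$ and $\varepsilon>0$,
$$F(x)\cap\mathbb B_\rho(\bar y)\subset F(x')+\varepsilon\mathbb B_Y\quad\text{for all }x,x'\text{ near }x_0.\tag{1.2}$$
This holds when $F$ is Hausdorff continuous. It also holds when $F$ has the *Aubin property* with constant $L$, that is,
$$F(x)\cap\mathbb B_\rho(\bar y)\subset F(x')+L\|x-x'\|\mathbb B_Y\quad\text{for all }x,x'\in U.\tag{1.3}$$
If (1.3) holds with $U=X$ and $\rho=\infty$, we say that $F$ is *$L$-Lipschitz*. Each of these properties places $\bar x$ in the interior of $\operatorname{dom}F$. Openness of $F$ at $\bar x$ for $\bar y$ then means that $F$ maps every neighborhood of $\bar x$ onto a neighborhood of $\bar y$.

**Definition 1.2** (Forcing openness)**.** A positively homogeneous mapping $H$ *forces openness* in a class of mappings if every $F$ in this class with closed convex values and with $H\in\mathcal H_{(F|(\bar x,\bar y))}$ is open at $\bar x$ for $\bar y$.

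Convexity and some continuity are both needed, already for the identity of $\mathbb R$. It is an inner prederivative at the origin of the constant mapping with value $\{0\}\cup\{\pm1/j\mid j\ge1\}$. It is also one of the function that moves each point $1/j$ to $1/j+1/j^2$ and fixes all other points. Neither mapping is open at the origin.

Our criteria involve two notions. We call a closed set $A\subset Y$ *thin* if $A+D$ has empty interior for every compact set $D$. A closed convex set which is not thin is said to have *finite codimension*. By a theorem of Borwein, Lucet and Mordukhovich [4], this amounts to having nonempty interior relative to a closed affine subspace of finite codimension, but we shall only use the definition.

**Definition 1.3** (Essential covering rate)**.** For a convex process $H:X\rightrightarrows Y$, we set
$$\Lambda(H)=\sup\{\kappa\ge0\mid\kappa\mathbb B_Y\subset\operatorname{cl}H(K+\mathbb B_X)\text{ for some compact convex set }K\subset X\}\in[0,\infty].$$

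The paper is organized as follows. Section 2 gives sufficient conditions for openness. Their necessity is studied in Section 3 for continuous mappings and in Section 4 for Lipschitz mappings. Section 5 shows that the threshold formula does not extend to all Banach spaces, and Section 6 compares our results with earlier ones. In all proofs we translate the reference point to $(0,0)$.

## 2. Open mapping theorems

We begin with the classical consequence of Brouwer's theorem that we wish to extend (see, *e.g.*, Halkin [10]).

**Theorem 2.1** (Classical open mapping theorem)**.** *If $f:\mathbb R^n\to\mathbb R^m$ is continuous near $\bar x$ and has a surjective derivative at $\bar x$, then $f$ is open at $\bar x$.*

The theorem of [9] rests instead on Rådström's cancellation law [15]. The next lemma combines the two mechanisms. Its proof patches separating functionals together by a partition of unity, a device familiar from Browder [5].

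**Lemma 2.2.** *Let $F$ have closed convex values and satisfy (1.2) with $\bar y=0$. Let $Q\subset U$ be compact, let $\Gamma\subset Q\times Y$ be convex, and let $0<s<r$. Assume that*

(a) *$\|v\|\le\rho/2$ and $v\in F(x)+s\mathbb B_Y$ for all $(x,v)\in\Gamma$;*

(b) *$\sup_{(x,v)\in\Gamma}\langle\phi,v\rangle\ge r\|\phi\|$ for all $\phi\in Y^*$.*

*Then $F(Q)$ contains every $y$ with $\|y\|<r-s$.*

*Proof.* Note that $s<r\le\rho/2$. Suppose that $y\notin F(Q)$ and $\gamma:=\|y\|+s<r$. For each $x_0\in Q$, there are $\phi\in Y^*$ and $\varepsilon>0$ such that $\langle\phi,z\rangle<\langle\phi,y\rangle$ for all $z\in F(x_0)+\varepsilon\mathbb B_Y$. By (1.2), this inequality holds on $F(x)\cap\rho\mathbb B_Y$ for $x$ near $x_0$. A finite partition of unity therefore gives a continuous map $\psi$ from $Q$ to a finite dimensional subspace $N$ of $Y^*$ such that
$$\langle\psi(x),z\rangle<\langle\psi(x),y\rangle\quad\text{for all }x\in Q,\ z\in F(x)\cap\rho\mathbb B_Y.$$
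Together with (a), this yields
$$\langle\psi(x),v\rangle<\gamma\|\psi(x)\|\quad\text{for all }(x,v)\in\Gamma.\tag{2.1}$$
In particular, $\psi(x)\ne0$ for such pairs.

By (b) and the compactness of the unit sphere of $N$, there are finitely many pairs $(x_j,v_j)\in\Gamma$ such that $\max_j\langle\phi,v_j\rangle>\gamma\|\phi\|$ for every nonzero $\phi\in N$. On their convex hull $\Pi\subset\Gamma$, the continuous functions
$$\mu_j(x)=\big(\langle\psi(x),v_j\rangle-\gamma\|\psi(x)\|\big)^+$$
have a positive sum. By Brouwer's theorem, the self-map $(x,v)\mapsto\sum_j\mu_j(x)(x_j,v_j)/\sum_j\mu_j(x)$ of $\Pi$ has a fixed point. At this point $\langle\psi(x),v\rangle>\gamma\|\psi(x)\|$, which contradicts (2.1). □

**Theorem 2.3** (Open mapping theorem)**.** *Let $F$ have closed convex values and let $H\in\mathcal H_{(F|(\bar x,\bar y))}$ be a convex process. Let $K\subset X$ be compact and convex, and let $0<\kappa'<\kappa$. Assume one of the following:*

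(i) *$\kappa\mathbb B_Y\subset\operatorname{cl}H(K)$ and $F$ is continuous near $(\bar x,\bar y)$;*

(ii) *$\kappa\mathbb B_Y\subset\operatorname{cl}H(K+\mathbb B_X)$ and $F$ has the Aubin property at $(\bar x,\bar y)$ with a constant $L<\kappa-\kappa'$.*

*Then $\bar y+t\kappa'\mathbb B_Y\subset F(\bar x+tK)$ for all sufficiently small $t>0$. In particular, $F$ is open at $\bar x$ for $\bar y$.*

*Proof.* Put $E=\{0\}$ and $L=0$ in case (i), and $E=\mathbb B_X$ in case (ii). Let $R=1+\max_{x\in K}\|x\|$ and choose $\delta>0$ with $\kappa'+L+\delta R<\kappa$. The set
$$\Gamma=\{(x,v)\mid x\in K,\ v\in H(x+E),\ \|v\|\le2\kappa\}$$
is convex, and $t\Gamma$ satisfies condition (b) of Lemma 2.2 with $r=t\kappa$.

If $(x,v)\in t\Gamma$, then $v\in H(x')$ for some $x'\in x+tE$. For small $t$, independently of $(x,v)$, relation (1.1) provides $z\in F(x')\cap\rho\mathbb B_Y$ with $\|z-v\|\le\delta Rt$. In both cases $z\in F(x)+Lt\mathbb B_Y$. Thus, for small $t$, condition (a) holds with $s=(L+\delta R)t$, and the lemma applies with $Q=tK$. □

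**Proposition 2.4.** *Let $F$ have closed convex values and be continuous near $(\bar x,\bar y)$. Let $H\in\mathcal H_{(F|(\bar x,\bar y))}$ be a convex process with dense range. Then $F$ is open at $\bar x$ for $\bar y$ in each of the following cases:*

(i) *$\operatorname{cl}H(x_0)$ has finite codimension for some $x_0\in X$;*

(ii) *$F(\bar x)$ has finite codimension.*

*Proof.* Let $C$ be a closed convex set of finite codimension. There are $\kappa>0$ and a compact set $D$ with $2\kappa\mathbb B_Y\subset C+D$. Cover $D$ by finitely many balls of radius $\kappa$ centered at points $v_j\in H(x_j)$. Then
$$\sigma_C(\phi)+\max_j\langle\phi,v_j\rangle\ge\kappa\|\phi\|\quad\text{for all }\phi\in Y^*.\tag{2.2}$$

(i) Take $C=\operatorname{cl}H(x_0)$ and $K=x_0+\operatorname{conv}\{x_j\}$. The convex set $H(K)$ contains each $H(x_0)+v_j$. By (2.2) and separation, $\kappa\mathbb B_Y\subset\operatorname{cl}H(K)$, so Theorem 2.3 applies.

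(ii) Take $C=F(0)\cap\rho\mathbb B_Y$. This set has finite codimension. Indeed, an inclusion of a ball in $F(0)+D$ involves only a bounded part of $F(0)$, and a small multiple of this part lies in $C$. Let $\Pi\subset\operatorname{gph}H$ be the convex hull of the pairs $(x_j,v_j)$ and, for $0<t<1$, put
$$\Gamma_t=\{(tx,\ tz+(1-t)tv)\mid z\in C,\ (x,v)\in\Pi\}.$$
Uniformly in these variables, $z\in F(tx)+o(1)\mathbb B_Y$ by (1.2) and $tv\in F(tx)+o(t)\mathbb B_Y$ by (1.1). Since $F(tx)$ is convex, the convex set $\Gamma_t$ satisfies condition (a) of Lemma 2.2 for small $t$, with $s=o(t)$. As $\sigma_C\ge0$, relation (2.2) gives condition (b) with $r=t(1-t)\kappa$. We conclude by applying the lemma with $Q=t\operatorname{conv}\{x_j\}$. □

## 3. Continuous mappings and finite codimension

In infinite dimensions the unit ball retracts onto its boundary (see [3, 8]), so a small perturbation of the identity can omit a point. We now prove a similar statement for every Hausdorff continuous mapping with thin values. The first step is a general position argument of a kind well known in selection theory (compare Uspenskij [16]).

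**Lemma 3.1.** *Let $P$ be a compact polyhedron and let $G:P\rightrightarrows Y$ have closed graph and thin values. For every $\eta>0$, there is a continuous map $u:P\to Y$ such that $\|u(p)\|<\eta$ and $u(p)\notin G(p)$ for all $p\in P$.*

*Proof.* We argue by induction on $n=\dim P$, starting with the empty polyhedron. The values of $G$ have empty interior and its graph is closed. By compactness, there are $\gamma\in(0,\eta/2)$, a triangulation of $P$ and, for each closed $n$-simplex $\tau$, a vector $u_\tau$ such that
$$\|u_\tau\|<\eta/2,\qquad\mathbb B_\gamma(u_\tau)\cap G(p)=\emptyset\quad\text{for all }p\in\tau.$$
Let $D$ be the convex hull of $0$ and these finitely many vectors, and let $P'$ be the $(n-1)$-skeleton. The mapping $G-D$ has closed graph and thin values. By induction, there is a continuous map $w:P'\to Y$ with $\|w(p)\|<\gamma$ and $w(p)\notin G(p)-D$. Extend $w$ radially over each $n$-simplex, with value $0$ at the barycenter; the bound $\|w\|<\gamma$ is preserved.

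The set $W=\{p\in P\mid w(p)\notin G(p)-D\}$ is open and contains $P'$. Choose a continuous function $\mu:P\to[0,1]$ equal to $0$ on $P'$ and to $1$ outside $W$. Put $u=w$ on $P'$ and $u=w+\mu u_\tau$ on each $\tau$. If $p\in W$, then $u(p)\in w(p)+D$. If $p\in\tau\setminus W$, then $u(p)\in\mathbb B_\gamma(u_\tau)$. In both cases $u(p)\notin G(p)$. □

**Proposition 3.2.** *Let $G:X\rightrightarrows Y$ be Hausdorff continuous with nonempty thin values, and let $D\subset Y$ be compact. There is a Hausdorff continuous mapping $F:X\rightrightarrows Y$, whose values are translates of values of $G$, such that $F(0)=G(0)$ and*
$$h(F(x),G(x))\le2\|x\|^2,\qquad F(x)\cap D=\emptyset\qquad\text{for all }x\ne0.$$

*Proof.* For each $a\ne0$, choose $r_a>0$ so small that $V_a=\mathbb B_{2r_a}(a)$ does not contain $0$ and
$$\|x'\|\le2\|x\|,\qquad h(G(x'),G(x))\le\|x\|^2\qquad\text{for all }x,x'\in V_a.$$
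Take a locally finite partition of unity $\lambda=(\lambda_i)$ on $X\setminus\{0\}$, with each $\lambda_i$ vanishing outside some ball $\mathbb B_{r_{a_i}}(a_i)$. Let $\mathcal N$ be its nerve. It consists of the probability vectors $p=(p_i)$ whose support is contained in $\{i\mid\lambda_i(x)>0\}$ for some $x\ne0$. Put $\pi(p)=\sum_ip_ia_i$.

For such $p$ and $x$, choose $i$ in the support of $p$ with $r_{a_i}$ largest. Then $V_{a_i}$ contains $x$ and every $a_j$ with $p_j>0$, hence also $\pi(p)$. Therefore
$$0<\|\pi(p)\|\le2\|x\|,\qquad h(G(\pi(p)),G(x))\le\|x\|^2.\tag{3.1}$$
On every closed simplex of $\mathcal N$, the mapping
$$\widetilde G(p)=4\|\pi(p)\|^{-2}\big(D-G(\pi(p))\big)$$
has closed graph and thin values.

We construct $u:\mathcal N\to\operatorname{int}\mathbb B_Y$, continuous on each closed simplex and with $u(p)\notin\widetilde G(p)$, by induction on the dimension of the simplices. Suppose that $u$ is defined on the boundary of $\tau$, which is empty if $\tau$ is a vertex. Extend it radially to $u_0:\tau\to\operatorname{int}\mathbb B_Y$. By compactness, there are $\eta>0$ and an open neighborhood $W$ of $\partial\tau$ in $\tau$ such that $\|u_0\|+\eta<1$ on $\tau$ and $\mathbb B_\eta(u_0(p))\cap\widetilde G(p)=\emptyset$ for $p\in W$. Lemma 3.1 gives a continuous map $w$ with $\|w\|<\eta$ and $u_0(p)+w(p)\notin\widetilde G(p)$ on $\tau$. We set $u=u_0+\mu w$, where $\mu:\tau\to[0,1]$ is continuous, vanishes on $\partial\tau$ and equals $1$ outside $W$. This completes the induction.

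Finally, put $F(0)=G(0)$ and
$$F(x)=G(\pi(p))+\tfrac14\|\pi(p)\|^2u(p),\qquad\text{where }p=\lambda(x),\ x\ne0.$$
Locally, $\lambda$ takes its values in a finite subcomplex, so $F$ is Hausdorff continuous away from $0$. Relation (3.1) gives $h(F(x),G(x))\le2\|x\|^2$, and hence continuity at $0$ as well. The condition $u(p)\notin\widetilde G(p)$ says exactly that $F(x)\cap D=\emptyset$. □

**Theorem 3.3** (Continuous mappings)**.** *Let $H:X\rightrightarrows Y$ be positively homogeneous with closed convex values. Assume that $\operatorname{dom}H$ is closed and convex and that $H$ is Hausdorff continuous on it.*

(i) *If $H$ forces openness among Hausdorff continuous mappings, then one of its values has finite codimension.*

(ii) *Let $H$ be, in addition, a convex process. Then $H$ forces openness among Hausdorff continuous mappings if and only if its range is dense and one of its values has finite codimension. In that case, it forces openness among all mappings that are continuous near the reference point.*

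*Proof.* (i) Suppose that all values of $H$ are thin. By Dugundji's theorem [8], there is a continuous retraction $r$ of $X$ onto the closed convex set $\operatorname{dom}H$. Choose $y_j\to0$ outside $H(0)$, and apply Proposition 3.2 to $G=H\circ r$ and $D=\{0,y_1,y_2,\dots\}$. The resulting mapping $F$ has closed convex values, $0\in F(0)$, and $H(x)\subset F(x)+3\|x\|^2\mathbb B_Y$ for all $x$. Thus $H\in\mathcal H_{(F|(0,0))}$, while no $y_j$ belongs to $F(X)$.

(ii) If the convex cone $H(X)$ is not dense, it lies in a closed half-space with $0$ on its boundary. The constant mapping equal to this half-space admits $H$ as an inner prederivative at the origin and is not open there. The remaining assertions follow from (i) and Proposition 2.4. □

Assertion (ii) applies to every convex process with closed graph and domain $X$, since such processes are Lipschitz ([1], Sect. 2.2). It also applies to the restriction of $\kappa\|\cdot\|\mathbb B_Y$ to a ray.

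## 4. The Lipschitz threshold in Hilbert spaces

By Theorem 2.1, a nonexpansive self-map of $\mathbb R^n$ whose derivative at the origin is the identity is open there. In $\ell_2$, the whole range of such a map can have empty interior.

**Lemma 4.1.** *There is a nonexpansive map $c:\ell_2\to\ell_2$ such that, for every $z\in\ell_2$, the sequence $c(z)$ has finite support and $\|c(z)-z\|\le2\|z\|^2$.*

*Proof.* **Step 1.** Given $\varepsilon,\eta>0$, we construct a $(1+\varepsilon)$-Lipschitz map $m$ with finitely supported values and $\|m(z)-z\|\le\eta$.

Let $N\ge1$ be an integer and put $\tau=2^{-N}\eta$. Let $\theta(T)$ equal $0$ for $T\le\tau$, $\ln(T/\tau)/(N\ln2)$ for $\tau\le T\le\eta$, and $1$ for $T\ge\eta$. Define
$$T_k(z)=\Big(\sum_{j\ge k}z_j^2\Big)^{1/2},\qquad m(z)_k=\theta(T_k(z))\,z_k.$$
Since $T_k(z)\to0$, the support of $m(z)$ is finite. The modified coordinates lie in a tail of norm less than $\eta$, so $\|m(z)-z\|\le\eta$.

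Let $d=\|z-z'\|\le\tau/2$, and write $T_k=T_k(z)$ and $T_k'=T_k(z')$, so that $|T_k-T_k'|\le d$. If $\theta(T_k)\ne\theta(T_k')$, then $T_k\in(\tau/2,2\eta]$. Moreover, every $T\ge\tau$ between $T_k$ and $T_k'$ satisfies $T_k\le2T$. As $0\le\theta'(T)\le2/(NT)$, we obtain for these indices
$$|\theta(T_k)-\theta(T_k')|\le\frac{4d}{NT_k}.$$
The interval $(\tau/2,2\eta]$ is the union of $N+2$ intervals of the form $(s/2,s]$. The indices with $T_k\in(s/2,s]$ satisfy $\sum z_k^2\le s^2$, so they contribute at most $4$ to $\sum z_k^2/T_k^2$. From
$$m(z)_k-m(z')_k=\theta(T_k')(z_k-z_k')+\big(\theta(T_k)-\theta(T_k')\big)z_k$$
we infer that
$$\|m(z)-m(z')\|\le\Big(1+\frac{8\sqrt{N+2}}{N}\Big)d.$$
Subdividing segments extends this estimate to all $z,z'$. It remains to take $N$ large.

**Step 2.** For $j\ge0$, let $m_j$ be given by Step 1 with $\varepsilon_j=2^{-j-2}$ and $\eta_j=4^{-j-3}$. Let $\chi_j$ be the piecewise affine hat function with support $[2^{-j-1},2^{-j+1}]$ and peak value $1$ at $2^{-j}$. It is $2^{j+1}$-Lipschitz, and $\sum_j\chi_j=1$ on $(0,1]$. Put $M(0)=0$ and
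$$M(w)=\sum_j\chi_j(\|w\|)\,m_j(w),\qquad0<\|w\|<1.$$
Near a given $w\ne0$, at most three indices occur. They satisfy $2^{-j-1}\le\|w\|$, and hence
$$\varepsilon_j\le\|w\|/2,\qquad2^{j+1}\eta_j\le\|w\|/16,\qquad\eta_j\le\|w\|^2.$$
Thus $M(w)$ has finite support and $\|M(w)-w\|\le\|w\|^2$. Furthermore, the identity
$$M(w')-M(w)=\sum_j\chi_j(\|w\|)\big(m_j(w')-m_j(w)\big)+\sum_j\big(\chi_j(\|w'\|)-\chi_j(\|w\|)\big)\big(m_j(w')-w'\big)$$
shows that $\|M(w')-M(w)\|\le(1+\|w\|)\|w'-w\|$ for $w'$ near $w$.

Let $R(z)=z/(1+\|z\|)$ and $c=M\circ R$. Then $\|c(z)-z\|\le2\|z\|^2$. At $z\ne0$, the derivative of $R$ has norm $1-\|R(z)\|$. Consequently,
$$\limsup_{z'\to z}\frac{\|c(z')-c(z)\|}{\|z'-z\|}\le1$$
for $z\ne0$, and the quadratic estimate gives the same bound at $z=0$. A map with this property at every point of a normed space is nonexpansive. □

We can now prove our main result.

**Theorem 4.2** (Lipschitz threshold)**.** *Let $X$ and $Y$ be Hilbert spaces, let $H:X\rightrightarrows Y$ be a convex process, and let $L>0$. The following assertions are equivalent:*

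(i) *$L<\Lambda(H)$.*

(ii) *$H$ forces openness among mappings having the Aubin property with constant $L$ at the reference point.*

(iii) *$H$ forces openness among $L$-Lipschitz mappings.*

*More precisely, if $L\ge\Lambda(H)$, there are a closed convex set $C\ni0$, an $L$-Lipschitz map $f:X\to Y$ with $f(0)=0$, and a vector $u\in Y$ such that $F(x)=C+f(x)$ satisfies $H\in\mathcal H_{(F|(0,0))}$ and $tu\notin F(X)$ for all $t>0$.*

*Proof.* Theorem 2.3 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is obvious. It remains to prove the last statement, so let $L\ge\Lambda(H)$.

**Step 1: Separation.** Let $\kappa>\Lambda(H)$ and let $K\subset X$ be nonempty, compact, convex and symmetric. The closed convex set $\operatorname{cl}H(K+\mathbb B_X)$ does not contain $\kappa\mathbb B_Y$. Hence some unit vector $\phi$ satisfies $\langle\phi,y\rangle\le\kappa$ on this set. If $g$ is the gauge of $K+\mathbb B_X$, homogeneity gives $\langle\phi,y\rangle\le\kappa g(x)$ on $\operatorname{gph}H$.

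In $X\times\mathbb R$, separate the convex cone $\{(x,\langle\phi,y\rangle)\mid y\in H(x)\}$ from the open convex cone $\{(x,s)\mid s>\kappa g(x)\}$. The latter contains $(0,1)$, so the separating hyperplane is the graph of a linear form. We obtain $\xi\in X$ with
$$\langle\phi,y\rangle\le\langle\xi,x\rangle\ \text{ on }\operatorname{gph}H,\qquad\|\xi\|+\sigma_K(\xi)\le\kappa.$$

Apply this successively with $\kappa_k=L+1/k$ and $K_k=k\operatorname{conv}\{0,\pm\xi_1,\dots,\pm\xi_{k-1}\}$. This produces sequences such that
$$\|\phi_k\|=1,\qquad\|\xi_k\|\le\kappa_k,\qquad\langle\phi_k,y\rangle\le\langle\xi_k,x\rangle\ \text{ for all }(x,y)\in\operatorname{gph}H,\tag{4.1}$$
and $|\langle\xi_k,\xi_j\rangle|\le(L+1)/k$ for $j<k$. In particular, $\xi_k\to0$ weakly.

Passing to a subsequence preserves (4.1), so we may assume that $\phi_k\to\phi$ weakly. Then $\langle\phi,y\rangle\le0$ on $H(X)$. If $\phi\ne0$, it suffices to take $C=\{y\mid\langle\phi,y\rangle\le0\}$, $f=0$ and $u=\phi$. From now on, $\phi=0$.

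**Step 2: Coordinates.** After a further extraction, $|\langle\phi_j,\phi_k\rangle|\le4^{-k}$ and $|\langle\xi_j,\xi_k\rangle|\le4^{-k}$ for $j<k$. In each of the two Gram matrices, the absolute values of the off-diagonal entries of row $k$ then sum to at most $\varepsilon_k=k4^{-k}\le1/4$. Therefore, for finitely supported $(a_k)$,
$$\sum(1-\varepsilon_k)a_k^2\le\Big\|\sum a_k\phi_k\Big\|^2\le\sum(1+\varepsilon_k)a_k^2,\qquad\Big\|\sum a_k\xi_k\Big\|^2\le\sum(\kappa_k^2+\varepsilon_k)a_k^2.$$
Put $\alpha_k=(1-\varepsilon_k)^{-1/2}$ and $\beta_k=L(\kappa_k^2+\varepsilon_k)^{-1/2}$. Both sequences tend to $1$, because $L>0$. By the above estimates, the formulas
$$(\Phi y)_k=\alpha_k\langle\phi_k,y\rangle,\qquad(\Xi x)_k=\beta_k\langle\xi_k,x\rangle$$
define bounded operators $\Phi:Y\to\ell_2$ and $\Xi:X\to\ell_2$ with $\|\Xi\|\le L$ and $\|\Phi^*a\|\ge\|a\|$ for all $a\in\ell_2$. Hence $S=\Phi^*(\Phi\Phi^*)^{-1}$ is a right inverse of $\Phi$ with $\|S\|\le1$.

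**Step 3: The counterexample.** Order $\ell_2$ coordinatewise and let $b=(4^{-k})_k$. With $c$ as in Lemma 4.1, put
$$C=\{y\mid\Phi y\le b\},\qquad f=S\circ c\circ\Xi,\qquad u=S\big((2^{-k})_k\big).$$
The map $f$ is $L$-Lipschitz, $f(0)=0$, and
$$F(x)=C+f(x)=\{y\mid\Phi y\le b+c(\Xi x)\}.$$
Since $c(\Xi x)$ has finite support, every $y\in F(X)$ satisfies $(\Phi y)_k\le4^{-k}$ for all large $k$. It follows that $tu\notin F(X)$ for every $t>0$.

It remains to check (1.1). Let $y\in H(x)$ and $z=\Xi x$. By (4.1), $(\Phi y)_k\le\gamma_kz_k$, where $\gamma_k=\alpha_k/\beta_k\to1$. The point $y'=y-S\big((\Phi y-b-c(z))^+\big)$ belongs to $F(x)$, and
$$\|y-y'\|\le\|z-c(z)\|+\Big(\sum_k\big[\big((\gamma_k-1)z_k-4^{-k}\big)^+\big]^2\Big)^{1/2}.$$
Given $\delta>0$, choose $n$ with $|\gamma_k-1|\le\delta$ for $k>n$. When $\|x\|$ is small, the first $n$ terms of the sum vanish. Hence, for such $x$ and every $y\in H(x)$,
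$$\|y-y'\|\le2\|z\|^2+\delta\|z\|\le(2L^2\|x\|+\delta L)\|x\|.$$
As $\delta$ is arbitrary, $H\in\mathcal H_{(F|(0,0))}$. □

**Remark 4.3.** In Hilbert spaces the threshold has the dual expression
$$\Lambda(H)=\inf\Big\{\liminf_k\|\xi_k\|\ \Big|\ \|\phi_k\|=1,\ \xi_k\to0\text{ weakly},\ \langle\phi_k,y\rangle\le\langle\xi_k,x\rangle\text{ on }\operatorname{gph}H\Big\},\tag{4.2}$$
with $\inf\emptyset=\infty$. If $\Lambda(H)<\infty$, Step 1 with $L=\Lambda(H)$ shows that the infimum is at most $\Lambda(H)$; that step does not use $L>0$. Conversely, for sequences as in (4.2), the inclusion $\kappa\mathbb B_Y\subset\operatorname{cl}H(K+\mathbb B_X)$ gives $\kappa\le\sigma_K(\xi_k)+\|\xi_k\|$, and $\sigma_K(\xi_k)\to0$.

**Remark 4.4.** Let $H=T^{-1}$, where $T:Y\to X$ is a bounded linear operator between Hilbert spaces. Then $1/\Lambda(H)$ is the infimum of the numbers $s$ such that $T(\mathbb B_Y)\subset K+s\mathbb B_X$ for some compact set $K$. This is the essential norm $\|T\|_e$. Thus $T^{-1}$ forces openness among $L$-Lipschitz mappings exactly when $L\|T\|_e<1$.

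## 5. Linear relations from $\ell_q$ to $\ell_p$

The implication (i) ⇒ (ii) of Theorem 4.2 holds in all Banach spaces. The converse does not, because the geometry of the two spaces can by itself compel $F(\bar x)$ to have finite codimension.

**Theorem 5.1.** *Let $1<p<q<\infty$ and let $H:\ell_q\rightrightarrows\ell_p$ be a surjective mapping whose graph is a closed linear subspace. Then $H$ forces openness among all mappings that are continuous near the reference point.*

*Proof.* Let $F$ have closed convex values, satisfy (1.2), and admit $H$ as an inner prederivative at $0$ for $0$. By Proposition 2.4, it suffices to show that $F(0)$ is not thin.

Suppose that it is, and let $p'$ be the conjugate exponent of $p$. The closed convex set $F(0)+\operatorname{conv}\{\pm e_1,\dots,\pm e_k\}$ does not contain $k^{-1}\mathbb B_{\ell_p}$. Hence there is a unit vector $\phi_k\in\ell_{p'}$ with
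$$\sigma_{F(0)}(\phi_k)+\max_{j\le k}|\langle\phi_k,e_j\rangle|\le1/k.$$
Both terms are nonnegative, so $\phi_k\to0$ weakly. The unit vectors $v_k\in\ell_p$ with $\langle\phi_k,v_k\rangle=1$ satisfy $|v_k|=|\phi_k|^{p'-1}$ coordinatewise, and are therefore weakly null too.

Banach's open mapping theorem, applied to the projection of $\operatorname{gph}H$ onto $\ell_p$, gives a bounded sequence $(x_k)$ with $v_k\in H(x_k)$. Along a subsequence, $x_k\to x_\infty$ weakly and $(x_\infty,0)\in\operatorname{gph}H$. After subtracting $x_\infty$, we may assume that $x_k\to0$ weakly and $\|x_k\|\le M$.

For a weakly null sequence $(w_k)$ in $\ell_r$ and a fixed $w$, one has $\|w+w_k\|^r-\|w_k\|^r\to\|w\|^r$. Given $n$, we can therefore choose indices $n\le k_1<\dots<k_n$, successively, so that the corresponding sums $\phi$, $v$ and $x$ satisfy
$$\|\phi\|\le2n^{1/p'},\qquad\|v\|\le2n^{1/p},\qquad\|x\|\le2Mn^{1/q},\qquad\langle\phi,v\rangle\ge n/2.$$
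We also have $\sigma_{F(0)}(\phi)\le1$.

Put $t=\rho/(4n^{1/p})$. Then $tv\in H(tx)$ and $\|tv\|\le\rho/2$, while $\|tx\|\to0$ as $n\to\infty$ because $p<q$. By (1.1) and (1.2), the distance $d_n$ from $tv$ to $F(0)$ tends to $0$. However,
$$\frac\rho8\,n^{1/p'}\le\langle\phi,tv\rangle\le1+2n^{1/p'}d_n,$$
which is impossible for large $n$. □

For instance, let $H$ be the inverse of the inclusion of $\ell_p$ in $\ell_q$. Clearly $\Lambda(H)\ge1$. If $\kappa\mathbb B_{\ell_p}\subset\operatorname{cl}H(K+\mathbb B_{\ell_q})$ with $K$ compact, then $\kappa e_k\in K+\mathbb B_{\ell_q}$ for all $k$, whence $\kappa\le1$. Thus $\Lambda(H)=1$, and yet $H$ forces openness among $L$-Lipschitz mappings for every $L$.

## 6. Comparison with other open mapping theorems

The closest result is Theorem 1.5 of [9], which treats one prederivative and needs no continuity. Theorem 3.3 shows that, even for continuous mappings and within the class of prederivatives considered there, the ball appearing in that theorem cannot be replaced by sets of infinite codimension.

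When $Y$ is finite dimensional, openness from a derivative at one point has a long history. Besides Halkin [10], we mention the versions with a linear rate due to Cibulka, Fabian and Kruger [6], and the set-valued theorems of Palladino and Rampazzo [14]. In infinite dimensions, finite codimension is a familiar hypothesis in optimal control [12]. Likewise, by (4.2), the condition $\Lambda(H)=\infty$ is akin to the partial normal compactness conditions of [13]. Our contribution concerning such hypotheses is to derive openness from a one-sided approximation at a single point, and to prove the converses in Theorems 3.3 and 4.2.

The failure of Theorem 2.1 in infinite dimensions is known. For Lipschitz maps it follows from the retraction of the ball onto the sphere constructed by Benyamini and Sternfeld [3]. Lemma 4.1 attains the constant $1$, the least possible for a map tangent to the identity. It also confines the entire range to the finitely supported sequences, which is what allows us to treat arbitrary convex processes.

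Theorems of Lyusternik–Graves type, including Azé's theorem for convex processes [2], require an approximation that is uniform over pairs of nearby points. For a convex process with closed graph they are governed by the ordinary covering rate, obtained by taking $K=\{0\}$ in Definition 1.3. This rate is also the size of the smallest linear perturbation that destroys surjectivity [7]. Theorem 4.2 measures the Lipschitz constant of the approximated mapping itself, and the ordinary rate is replaced by its essential counterpart.

Two problems are left open. We do not know the exact Lipschitz threshold in general Banach spaces, where Theorem 5.1 shows that it can exceed $\Lambda(H)$. Nor do we have a necessary and sufficient condition for continuous mappings when the convex process does not satisfy the assumptions of Theorem 3.3.

## References

[1] J.-P. Aubin and H. Frankowska, Set-valued analysis. Birkhäuser, Boston (1990).

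[2] D. Azé, An inversion theorem for set-valued maps. *Bull. Austral. Math. Soc.* **37** (1988) 411–414.

[3] Y. Benyamini and Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proc. Amer. Math. Soc.* **88** (1983) 439–445.

[4] J.M. Borwein, Y. Lucet and B. Mordukhovich, Compactly epi-Lipschitzian convex sets and functions in normed spaces. *J. Convex Anal.* **7** (2000) 375–393.

[5] F.E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces. *Math. Ann.* **177** (1968) 283–301.

[6] R. Cibulka, M. Fabian and A.Y. Kruger, On semiregularity of mappings. *J. Math. Anal. Appl.* **473** (2019) 811–836.

[7] A.L. Dontchev, A.S. Lewis and R.T. Rockafellar, The radius of metric regularity. *Trans. Amer. Math. Soc.* **355** (2003) 493–517.

[8] J. Dugundji, An extension of Tietze's theorem. *Pacific J. Math.* **1** (1951) 353–367.

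[9] M.H. Geoffroy and Y. Marcelin, A concept of inner prederivative for set-valued mappings and its applications. *ESAIM: COCV* **24** (2018) 1059–1074.

[10] H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data. *SIAM J. Control* **12** (1974) 229–236.

[11] A. Ioffe, Nonsmooth analysis: differential calculus of nondifferentiable mappings. *Trans. Amer. Math. Soc.* **266** (1981) 1–56.

[12] X. Li and J. Yong, Optimal control theory for infinite dimensional systems. Birkhäuser, Boston (1995).

[13] B. Mordukhovich, Variational analysis and generalized differentiation. I. Basic theory. Springer, Berlin (2006).

[14] M. Palladino and F. Rampazzo, A geometrically based criterion to avoid infimum gaps in optimal control. *J. Differential Equations* **269** (2020) 10107–10142.

[15] H. Rådström, An embedding theorem for spaces of convex sets. *Proc. Amer. Math. Soc.* **3** (1952) 165–169.

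[16] V.V. Uspenskij, A selection theorem for C-spaces. *Topology Appl.* **85** (1998) 351–374.
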